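# Three Payoff Designs Suffice: Minimax Prediction of Regularized Population Game Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A population with $K$ strategies has been observed under a few payoff designs, and we wish to predict its trajectory under a new one. For general Riemannian game dynamics this requires $K-1$ designs, and existing guarantees assume that the training payoffs span the new payoff at every state. We show that this barrier disappears for regularized learning, even when the regularizer is unknown, nonparametric and nonseparable. One generic matrix game already identifies the regularizer. We then determine the minimax rate for predicting whole trajectories from $n$ noisy velocities under each of $m$ designs. For $d=K-1\ge3$ and a response of smoothness $s$, the squared error has order $n^{-(2s+2)/(2s+d+1)}$ for $m=1$, $(\log n/n)^{(2s+2)/(2s+d)}$ for $m=2$, and $n^{-(2s+2)/(2s+d)}$ for every $m\ge3$. Thus **three designs attain the rate of full payoff coverage, however large $K$ is, and two never do**. Almost every triple of polynomial payoffs of a suitable degree works for all sufficiently smooth regularizers simultaneously.

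## 1 Introduction

Population games describe how the strategy shares of many agents respond to payoffs [2]. A planner who controls the payoffs, such as a platform setting rewards for content creators, needs to forecast the effect of a design before using it. Observations under an existing design can be plentiful. Distinct designs are scarce, because each one has to be deployed.

Wang, Wang, Li and Xu [1] formalize this task as *payoff-aware prediction*. They model the motion as a payoff-independent response matrix applied to the payoff vector, and learn the matrix from data. Their guarantee [1, Theorem 4.3] concerns one time step with unlimited data. It assumes *payoff coverage*: at every state, the new payoff is a linear combination of the training payoffs. Covering all new payoffs takes at least $K-1$ designs, whereas their synthetic experiments train on $K-2$. This leaves a basic question open: **how many designs must be observed to predict all the others, and at what statistical cost?**

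For an arbitrary response matrix, the spanning requirement cannot be removed. However, the standard examples, including replicator and projection dynamics, belong to a smaller class. Their metric is the Hessian of a regularizer, so the population follows the regularized leader in continuous time [3]. We answer the question for this class, with no parametric form imposed on the regularizer.

The main observation is that a Hessian metric at one state is constrained by motion at other states. Differentiating the regret of a trajectory in its initial state reveals the metric applied to the *chord* between its endpoints. The chords of one curved trajectory can span every direction. Payoff coverage can therefore be replaced by a much weaker condition, which we call *trajectory coverage*. The resulting minimax squared errors are as follows.

| Training designs | Trajectories under a new payoff | Response matrix |
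|---|---|---|
| $m=1$ | $n^{-\frac{2s+2}{2s+d+1}}$ | $n^{-\frac{2s}{2s+d+1}}$ |
| $m=2$ | $(\log n/n)^{\frac{2s+2}{2s+d}}$ | $(\log n/n)^{\frac{2s}{2s+d}}$ |
| any fixed $m\ge3$ | $n^{-\frac{2s+2}{2s+d}}$ | $n^{-\frac{2s}{2s+d}}$ |

Our contributions are the following.

- We prove a Korn-type inequality. It implies that the training error of a Hessian model linearly controls its trajectory error under every Lipschitz payoff.
- We show that one generic matrix game identifies a given regularizer, and that three generic polynomial designs give trajectory coverage for all sufficiently smooth regularizers at once.
- We prove matching upper and lower bounds for every entry of the table, including the logarithm.

## 2 Related Work

**Population games and dynamics.** Riemannian game dynamics and their Hessian subclass are due to Mertikopoulos and Sandholm [3], following Hessian gradient flows in optimization [4]. The relation between continuous-time regret and Bregman divergence is standard [5]. We differentiate it to solve an inverse problem. Zhang, Du and Dong [8] use geometric control to steer learners whose regularizer is known.

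**Learning dynamical systems from data.** The closest work is [1], from which we take the prediction problem. Krichene et al. [6] estimate learning rates of entropic mirror descent, and Sakos et al. [7] fit polynomial game dynamics under side constraints. Nonparametric rates are known for the vector field that generated the data [10]. Our target is a different vector field, which is never observed.

The response rate for $m\ge3$ is Stone's rate [9], as if the whole matrix were observed with noise. The trajectory rate has the same exponent as smooth optimal transport map estimation [12]. It is also known that derivative data can reduce effective dimension [11]. Yi, Balakrishnan and Mena [13] obtain a logarithm for planar velocity estimation using a multiscale hypercube. Our logarithm occurs at two *designs*, in every dimension $d\ge3$.

**Tools.** We derive our Korn-type inequality from Nečas's inequality [15], following the strategy of Duvaut and Lions for elasticity [14]. Trajectory coverage includes a version of Kalman's rank condition. The proof that three designs are universal combines Krener's maximal-rank argument [16] with a dimension count in the spirit of Sontag [17], whose number of experiments grows with the number of parameters. The estimator is a one-step correction [18], and the lower bounds use Assouad's method [19].

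## 3 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_D$ for the $L^2(D)$ norm, and
$$[u]_D=\inf_{c\in\mathbb R^d}\|u-c\|_D .$$
The space $H^j$ is the $L^2$ Sobolev space, and $H^{-1}(D)$ is the dual of $H^1_0(D)$. The notation $D\Subset D'$ means that $\overline D$ is a compact subset of $D'$. The symbols $\lesssim$ and $\asymp$ hide constants that depend on the fixed problem data, but not on sample sizes or bandwidths.

### 3.1 Population Games and Hessian Dynamics

Let $K\ge3$ and $d=K-1$. An orthonormal basis of the tangent space identifies the simplex with a subset of $\mathbb R^d$. We project payoff vectors onto this space, so payoff functions take values in $\mathbb R^d$. Let $\mathcal P_p$ be the space of polynomial payoff functions of degree at most $p$. Matrix games map linearly onto $\mathcal P_1$.

Fix nonempty open convex sets $\mathcal X_0\Subset\mathcal X$, with $\overline{\mathcal X}$ in the interior of the simplex. Data are collected on $\mathcal X$, and predictions are evaluated on $\mathcal X_0$.

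Riemannian game dynamics have the form $\dot x=C(x)v(x)$, where the response $C(x)$ is symmetric positive definite [1, 3]. A *regularizer* is a function $h\in C^4(\overline{\mathcal X})$ with $\nabla^2h\succ0$ on $\overline{\mathcal X}$. Its response is $C_h=(\nabla^2h)^{-1}$. Negative entropy gives replicator dynamics, and $|x|^2/2$ gives projection dynamics.

For a Lipschitz payoff $w$, define $\Psi_t^{h,w}(x)=Q_h(y_t)$, where
$$
\dot y_t=w(Q_h(y_t)),\qquad y_0=\nabla h(x),\qquad 
Q_h(y)=\operatorname*{argmax}_{z\in\overline{\mathcal X}}\{y\cdot z-h(z)\}.
$$
If $\nabla^2h\succeq\kappa I$, then $Q_h$ is $\kappa^{-1}$-Lipschitz, so this trajectory exists for all time. While $x_t=\Psi_t^{h,w}(x)$ stays in $\mathcal X$, we have $y_t=\nabla h(x_t)$ and $\dot x_t=C_h(x_t)w(x_t)$.

### 3.2 Payoff-Aware Prediction from Few Designs

The training designs are known smooth payoff functions $v_1,\dots,v_m$ on $\overline{\mathcal X}$. Their velocity fields are $X_i^h=C_hv_i$. We observe $(x_{ij},Y_{ij})$ for $i\le m$ and $j\le n$, where
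$$
x_{ij}\sim\operatorname{Unif}(\mathcal X),\qquad 
Y_{ij}=X_i^h(x_{ij})+\varepsilon_{ij},\qquad \varepsilon_{ij}\sim N(0,I_d),
$$
and all states and noises are independent.

Fix a horizon $T>0$. The error of a predicted flow $\widehat\Psi$ under a new payoff $w$ is
$$
\mathcal E_w(\widehat\Psi,h)=\sup_{0\le t\le T}\|\widehat\Psi_t-\Psi_t^{h,w}\|_{A_t}^2 .
$$
Here $A_t$ is the set of initial states whose true trajectory stays in $\mathcal X_0$ during $[0,t]$.

Without the Hessian structure, unlimited data do not help outside the span of the training payoffs.

**Proposition 3.1.** *Let $C$ be a smooth positive definite response. Suppose $w(x)\notin\operatorname{span}\{v_1(x),\dots,v_m(x)\}$ throughout some ball in $\mathcal X_0$. Then there is a smooth positive definite $C'$ such that $C'v_i=Cv_i$ for all $i$, while $C'w$ and $Cw$ differ on an open subset of $\mathcal X_0$. Such a payoff $w$ exists whenever $m<K-1$.*

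## 4 Learning Hessian Dynamics from Few Designs

### 4.1 Learning Procedure

**Recovering the metric along chords.** Define
$$
\mathcal L_hf=(\nabla^2f\,X_i^h)_{i\le m}.
$$
This operator depends only on the training velocity fields. The regularizer solves the linear equation $\mathcal L_hh=(v_i)_{i\le m}$.

A *training path* from $x$ is a solution in $\mathcal X$ of
$$
\dot x_\sigma=\sum_i\alpha_i(\sigma)X_i^h(x_\sigma),\qquad x_0=x,\qquad 0\le\sigma\le1,
$$
where $\alpha:[0,1]\to\mathbb R^m$ is piecewise constant. For fixed $\alpha$, write $\gamma(x)=x_1$, and call $\gamma(x)-x$ a *chord*. These paths are determined by the training fields and require no new experiments.

**Proposition 4.1.** *Let $f\in C^3(\overline{\mathcal X})$ and $(g_i)=\mathcal L_hf$. Along a training path, put*
$$
\bar g_\sigma=\sum_i\alpha_i(\sigma)g_i(x_\sigma),\qquad 
a(x)=\int_0^1\bar g_\sigma\,d\sigma,\qquad 
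b(x)=\int_0^1(x_1-x_\sigma)\cdot\bar g_\sigma\,d\sigma .
$$
*Then*
$$
\nabla^2f(x)\,(\gamma(x)-x)=D\gamma(x)^\top a(x)-\nabla b(x). \tag{1}
$$
*Moreover,*
$$
\nabla^2f\,DX_i^h=(DX_i^h)^\top\nabla^2f+Dg_i-(Dg_i)^\top . \tag{2}
$$

For $f=h$, the vector $a$ is the cumulative payoff, and $b$ is the regret of the path against its endpoint. Both are determined by the training fields and payoffs. Thus (1) recovers the metric applied to a chord. Identity (2) recovers it on $DX_i^hz$ once it is known on $z$.

**Estimator.** Let $\mathcal H$ be the model class and $s$ its smoothness, as specified in Assumption 4.3. Let $\mathcal N\subset\mathcal H$ be a finite $1/n$-net in $C^4$. Choose open convex sets
$$\mathcal X_0\Subset\mathcal X_1\Subset\mathcal X_2\Subset\mathcal X_3\Subset\mathcal X.$$
Let $\psi$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,s$. Put $\psi_r=r^{-d}\psi(\cdot/r)$ and $S_ru=\psi_r*u$. The bandwidths are $r_0=n^{-1/(2s+d)}$ and
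$$
r_n=\begin{cases}n^{-1/(2s+d+1)},&m=1,\\ (\log n/n)^{1/(2s+d)},&m=2,\\ n^{-1/(2s+d)},&m\ge3.\end{cases} \tag{3}
$$
Split the data into two halves. Since this affects only constants, we write $n$ for the size of each half.

1. *Pilot.* From the first half, form $\bar X_i(x)=\frac{|\mathcal X|}{n}\sum_j\psi_{r_0}(x-x_{ij})Y_{ij}$. Choose $\tilde h\in\mathcal N$ minimizing $\sum_i\|X_i^{\tilde h}-\bar X_i\|_{\mathcal X_3}^2$.

2. *Inversion.* Define $R:L^2(\mathcal X_2)^{dm}\to L^2(\mathcal X_1)^d$ by sending $\mathcal L_{\tilde h}f$ to $\nabla f$ minus its mean on $\mathcal X_1$, for $f\in C^3(\overline{\mathcal X})$. Extend it by continuity, and by zero on the orthogonal complement. Theorem 4.2 shows that $R$ is well defined and bounded. Let $(J_i(x,z))_{i\le m}$ be the integral kernel of $S_{r_n}R$ for $x\in\mathcal X_0$, set to zero for $z\notin\mathcal X_2$.

3. *Correction.* From the second half, form
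$$
\bar F(x)=S_{r_n}\nabla\tilde h(x)+\frac{|\mathcal X|}{n}\sum_{i,j}J_i(x,x_{ij})\big(v_i(x_{ij})-\nabla^2\tilde h(x_{ij})Y_{ij}\big).
$$
Output $\hat h\in\mathcal N$ minimizing $[\nabla\hat h-\bar F]_{\mathcal X_0}$.

The prediction under any payoff $w$ is $\Psi^{\hat h,w}$.

### 4.2 Theoretical Analysis

**Trajectory coverage.** Call $x\in\mathcal X$ *uncovered* if there are a neighborhood $O$ of $x$ and a proper linear subspace $E\subset\mathbb R^d$ such that

- $E$ contains the chord of every training path from $x$ that stays in $O$, and
- $DX_i^h(x)E\subset E$ for every $i$.

Otherwise $x$ is *covered*. For example, $x$ is covered if no initial arc of one training trajectory from $x$ lies in a hyperplane.

**Assumption 4.1 (trajectory coverage).** Every uncovered state $x$ is isolated among the uncovered states and satisfies $\operatorname{div}X_i^h(x)\ne0$ for some $i$.

The exception allows a single design to have interior Nash equilibria.

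**Theorem 4.2 (Korn-type inequality).** *Suppose $h_0$ satisfies Assumption 4.1. Let $D\Subset D'\subset\mathcal X$ be open, with $D$ connected. Uniformly over $h$ in a $C^4$-neighborhood of $h_0$ and over $f\in C^3(\overline{\mathcal X})$,*
$$
[\nabla f]_D\lesssim\|\mathcal L_hf\|_{D'} .
$$

The right side differentiates $\nabla f$ in only $m$ directions, possibly just one. For $m=1$, the inequality fails for general vector fields in place of gradients, since they can be constant along trajectories.

**Corollary 4.3 (transfer).** *Suppose $h$ satisfies Assumption 4.1. For every regularizer $\hat h$ with $\kappa I\preceq\nabla^2\hat h\preceq\kappa^{-1}I$ and every Lipschitz payoff $w$,*
$$
\mathcal E_w(\Psi^{\hat h,w},h)\lesssim\sum_{i=1}^m\|C_{\hat h}v_i-C_hv_i\|_{\mathcal X}^2 .
$$
*The constant depends on $\hat h$ only through $\kappa$, and on $w$ only through its supremum and Lipschitz constant.*

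The right side is, up to normalization, the excess population loss for fitting the training velocities. The corollary applies to any Hessian model, however it was trained.

**How many designs give coverage.** The statistical analysis also uses a condition on the designs alone. For $m=1$, it says that the Nash equilibria in $\mathcal X$ are regular.

**Assumption 4.2.** Zero is a regular value of $(\theta,x)\mapsto\sum_i\theta_iv_i(x)$ on $\mathbb S^{m-1}\times\mathcal X$, where $\mathbb S^{m-1}$ is the unit sphere.

**Theorem 4.4 (generic designs).**

*(a) For all $m$ and $p$, almost every tuple in $\mathcal P_p^m$ satisfies Assumption 4.2.*

*(b) Fix a regularizer $h$. For almost every matrix game $v$, every regularizer $\hat h$ with $C_{\hat h}v=C_hv$ on $\mathcal X$ differs from $h$ by an affine function.*

*(c) Fix a smooth regularizer. Assumption 4.1 holds for almost every single design in $\mathcal P_K$, and for almost every pair of matrix games.*

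*(d) For almost every triple in $\mathcal P_{6d}^3$, every state is covered under **every** regularizer of class $C^{6d+4}$.*

In (d) the designs are chosen before the regularizer, so coverage is no longer an assumption about the population. Adding designs preserves Assumption 4.1.

**Example 4.1.** Some restriction on the designs is necessary. Take $h=|x|^2/2$ and fewer than $d$ constant payoffs, and let $\nu\ne0$ be orthogonal to all of them. Adding a small smooth function of $\nu\cdot x$ to $h$ changes none of the training fields.

**Minimax prediction under changing payoffs.**

**Assumption 4.3.** We have $K\ge4$, and $s>d/2+2$ is an integer. The class $\mathcal H$ consists of regularizers, is bounded in $H^{s+2}(\mathcal X)$, and is closed in $C^4(\overline{\mathcal X})$.

By Sobolev embedding, $\mathcal H$ is compact in $C^4$. In particular, its Hessians are uniformly positive definite.

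**Theorem 4.5 (minimax rates).** *Suppose Assumption 4.3 holds. Let $n$ be large and let $r_n$ be given by (3).*

*(a) Suppose Assumption 4.2 holds. Suppose also that every $h\in\mathcal H$ satisfies Assumption 4.1, or that $\mathcal H$ lies in a sufficiently small $C^4$-neighborhood of one regularizer that does. Then, for every bounded and uniformly Lipschitz family $\mathcal W$ of payoffs, the estimator of Section 4.1 satisfies*
$$
\sup_{h\in\mathcal H}\mathbb E\sup_{w\in\mathcal W}\mathcal E_w(\Psi^{\hat h,w},h)\lesssim r_n^{2s+2},
\qquad
\sup_{h\in\mathcal H}\mathbb E\|C_{\hat h}-C_h\|_{\mathcal X_0}^2\lesssim r_n^{2s}.
$$

*(b) Suppose $\mathcal H$ contains a ball of $H^{s+2}(\mathcal X)$. For any smooth training designs, and any Lipschitz payoff $w$ that is not identically zero on $\mathcal X_0$,*
$$
\inf_{\widehat\Psi}\sup_{h\in\mathcal H}\mathbb E\,\mathcal E_w(\widehat\Psi,h)\gtrsim r_n^{2s+2},
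\qquad
\inf_{\widehat C}\sup_{h\in\mathcal H}\mathbb E\|\widehat C-C_h\|_{\mathcal X_0}^2\gtrsim r_n^{2s},
$$
*where the infima are over all estimators.*

The three regimes have a common origin. Information about $\nabla h(x)$ arrives along the $m$ training directions. Its variance at resolution $r$ is governed by $\int_r^1\rho^{1-m}d\rho$, the integral that decides recurrence of a random walk in $m$ dimensions. More precisely, the integrated variance is of order $V_m(r)/n$, where
$$
V_1(r)=r^{1-d},\qquad V_2(r)=r^{2-d}\log(1/r),\qquad V_m(r)=r^{2-d}\quad(m\ge3). \tag{4}
$$
The bandwidth (3) satisfies $V_m(r_n)/n\asymp r_n^{2s+2}$.

**Corollary 4.6 (three designs suffice).** *Let $K\ge4$, let $s\ge7K$ be an integer, and let*
$$
\mathcal H=\{h:\|h\|_{H^{s+2}(\mathcal X)}\le M,\ \nabla^2h\succeq\kappa I\},
$$
*where $\kappa>0$ and $M$ is large enough that $\mathcal H$ contains a ball. For almost every triple in $\mathcal P_{6d}^3$, and every Lipschitz $w$ not identically zero on $\mathcal X_0$,*
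$$
\inf_{\widehat\Psi}\sup_{h\in\mathcal H}\mathbb E\,\mathcal E_w(\widehat\Psi,h)\asymp n^{-\frac{2s+2}{2s+d}} .
$$
*No fixed finite family of smooth designs gives a faster rate, and no pair of smooth designs attains this rate.*

## 5 Conclusions

For regularized population dynamics, the number of historical designs needed for counterfactual prediction does not grow with the number of strategies. One generic design identifies the response, at the statistical cost of one extra dimension. A second reduces that cost to a logarithm, and a third removes it. General Riemannian dynamics need $K-1$ designs even for identification, which gives a reason to learn a regularizer when designs are scarce.

## Appendix A. Omitted Proofs

We drop the superscript in $X_i^h$ when the regularizer is clear.

### A.1 Proof of Proposition 3.1

Shrink the ball so that $(v_1,\dots,v_m)$ has constant rank on it. Choose a smooth field $\nu$ there that is orthogonal to every $v_i$ and has $\nu\cdot w\ne0$ at the center. Take $C'=C+\chi\nu\nu^\top$, where $\chi\ge0$ is a smooth cutoff that is positive at the center.

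If $m<d$, choose any ball of constant rank and a constant $w$ outside the span at its center. Then $w$ stays outside the span nearby. ∎

### A.2 Proof of Proposition 4.1

We have $\frac{d}{d\sigma}\nabla f(x_\sigma)=\bar g_\sigma$ and
$$
\frac{d}{d\sigma}\big[f(x_\sigma)+\nabla f(x_\sigma)\cdot(x_1-x_\sigma)\big]=(x_1-x_\sigma)\cdot\bar g_\sigma .
$$
Therefore
$$
a=\nabla f(\gamma)-\nabla f(x),\qquad b=f(\gamma)-f(x)-\nabla f(x)\cdot(\gamma-x).
$$
Differentiating the second identity gives $\nabla b=D\gamma^\top a-\nabla^2f(x)(\gamma-x)$, which is (1).

Next, $Dg_i=D^3f[X_i]+\nabla^2f\,DX_i$, and the first matrix on the right is symmetric. Subtracting the transpose gives (2). ∎

### A.3 Proof of Theorem 4.2

We use Nečas's inequality [15]: on a ball $B$, every $u\in L^2(B)$ satisfies $[u]_B\lesssim\|\nabla u\|_{H^{-1}(B)}$.

Write $g=\mathcal L_hf$. Call an open set $B\subset D'$ *good* if $[\nabla f]_B\lesssim\|g\|_{D'}$ uniformly over $f$ and over $h$ near $h_0$. Open subsets of good sets are good. The union of two intersecting good sets is good, as one sees by comparing the two optimal constants on the intersection. Hence a compact connected set has a good neighborhood if each of its points does. It suffices to treat each point $x_*\in D'$.

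**Step 1: covered states.** Suppose $x_*$ is covered under $h_0$. Then there are fields $Z_1,\dots,Z_d$, each of the form
$$
Z(x)=DX_{i_1}(x)\cdots DX_{i_l}(x)\,(\gamma(x)-x),\qquad l\ge0,
$$
that form a basis at $x_*$ and whose paths from $x_*$ stay in $D'$. Otherwise the span of all such vectors would show that $x_*$ is uncovered.

Keep the indices and controls fixed. For a small ball $B$ about $x_*$ and all $h$ near $h_0$, the following hold uniformly:

- the paths from $B$ stay in $D'$;
- the maps $x\mapsto x_\sigma$ are bi-Lipschitz;
- the matrix $(Z_1,\dots,Z_d)$ has an inverse bounded in $C^1(\overline B)$.

Changing variables gives $\|a\|_B+\|b\|_B\lesssim\|g\|_{D'}$. By (1),
$$
\|\nabla^2f\,Z\|_{H^{-1}(B)}\lesssim\|g\|_{D'} \tag{5}
$$
when $Z=\gamma-x$. Multiplication by a $C^1(\overline B)$ function is bounded on $H^{-1}(B)$, and $\|Dg_i\|_{H^{-1}(B)}\lesssim\|g_i\|_B$. Thus (2) shows that (5) passes from $Z$ to $DX_i\,Z$.

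So (5) holds for $Z_1,\dots,Z_d$. Multiplying by the inverse matrix gives $\|\nabla^2f\|_{H^{-1}(B)}\lesssim\|g\|_{D'}$. By Nečas's inequality, $B$ is good. This step uses only that $x_*$ is covered.

**Step 2: uncovered states.** Choose a closed ball $\overline B_{2\rho}\subset D'$ about $x_*$ that contains no other uncovered state of $h_0$. Choose it small enough that some $\operatorname{div}X_i$ has a fixed sign and is bounded away from zero there, for all $h$ near $h_0$.

The annulus $A=\overline B_{2\rho}\setminus B_\rho$ is connected because $d\ge2$. By Step 1, there is a constant $c$ such that $u=\nabla f-c$ satisfies $\|u\|_A\lesssim\|g\|_{D'}$. Let $\chi\in C_c^\infty(B_{2\rho})$ equal one on $B_\rho$. Integration by parts gives
$$
\int(\operatorname{div}X_i)|\chi u|^2=-2\int\chi u\cdot\big(\chi g_i+(X_i\cdot\nabla\chi)u\big).
$$
Hence $\|\chi u\|\lesssim\|g\|_{D'}+\|u\|_A$, and $B_\rho$ is good. ∎

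### A.4 Proof of Corollary 4.3

Let $u=\nabla\hat h-\nabla h-c$ for a constant $c$. For $x\in A_t$, let $x_t$ and $\hat x_t=Q_{\hat h}(\hat y_t)$ be the true and predicted states. Integrating the two dual equations gives
$$
\hat y_t-\nabla\hat h(x_t)=u(x)-u(x_t)+\int_0^t\big(w(\hat x_\sigma)-w(x_\sigma)\big)\,d\sigma . \tag{6}
$$
Since $x_t=Q_{\hat h}(\nabla\hat h(x_t))$, the left side has norm at least $\kappa|\hat x_t-x_t|$.

The map $x\mapsto x_t$ is bi-Lipschitz on $A_t$, uniformly for $t\le T$. Also, $A_t\subset A_\sigma$ for $\sigma\le t$. Thus $e(t)=\|\hat x_t-x_t\|_{A_t}$ satisfies $e(t)\lesssim\|u\|_{\mathcal X_0}+\int_0^te(\sigma)\,d\sigma$. Grönwall's inequality yields
$$
\mathcal E_w(\Psi^{\hat h,w},h)^{1/2}\le\Lambda\,[\nabla\hat h-\nabla h]_{\mathcal X_0}. \tag{7}
$$
The constant $\Lambda$ depends only on $d$, $\kappa$, $T$, $\|C_h\|_{C^1}$ and the bounds on $w$. Neither (6) nor (7) uses coverage.

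Finally,
$$
\big(\mathcal L_h(\hat h-h)\big)_i=\nabla^2\hat h\,X_i^h-v_i=\nabla^2\hat h\,(X_i^h-X_i^{\hat h}). \tag{8}
$$
Combine (7), (8) and Theorem 4.2. ∎

### A.5 Proof of Theorem 4.4

We repeatedly use that a smooth image of a manifold of smaller dimension has measure zero. The *$p$-jet* of a function at a point is its list of derivatives up to order $p$.

**(a)** The map $(\theta,x,v_1,\dots,v_m)\mapsto\sum_i\theta_iv_i(x)$ is a submersion, as one sees by varying the constant terms. The claim follows from the parametric transversality theorem.

**(b)** For fixed $x$, the map $v\mapsto(X(x),DX(x))$, with $X=C_hv$, is a linear isomorphism on $\mathcal P_1$. Hence
$$
\det\big(X,\ DX\,X,\ \dots,\ (DX)^{d-1}X\big)(x)
$$
is a nonzero polynomial in $v$. By Fubini's theorem, for almost every $v$ it is nonzero at almost every $x$. Every such $x$ is covered, because a subspace containing all short chords contains $X(x)$.

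If $C_{\hat h}v=C_hv$, then $\mathcal L_h(\hat h-h)=0$ by (8). Step 1 of Section A.3 gives $\nabla^2(\hat h-h)=0$ near every covered state. By continuity, this holds everywhere.

**(c)** The map from $v\in\mathcal P_p$ to the $p$-jet of $C_hv$ at $x$ is a linear isomorphism depending smoothly on $x$. We may therefore count conditions on these jets.

Suppose $x$ is uncovered, with a subspace $E$ of dimension $j<d$. The pair $(x,E)$ ranges over a manifold of dimension $d+j(d-j)$. For each design, the requirements $X_i(x)\in E$ and $DX_i(x)E\subset E$ impose $(j+1)(d-j)$ independent conditions.

For two matrix games,
$$2(j+1)(d-j)-j(d-j)=(j+2)(d-j)>d.$$
The conditions outnumber the parameters, so almost every pair has no uncovered state.

For one design in $\mathcal P_K$, first suppose $X(x)\ne0$. All time derivatives of the trajectory at $x$ lie in $E$. The derivative of order $k+1$ equals $D^kX[X,\dots,X]$ plus a function of the $(k-1)$-jet. The first term can be given any value by varying $D^kX$. Taking $k=2,\dots,K$ therefore adds $d(d-j)$ independent conditions. The total is
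$$(j+1+d)(d-j)>d+j(d-j).$$
So, for almost every design, only zeros of $X$ can be uncovered. These zeros are isolated by (a). The equations $X(x)=0$ and $\operatorname{div}X(x)=0$ are $d+1$ independent conditions, so almost every design has no state satisfying both.

**(d)** Put $p=6d$. Suppose $x_*$ is uncovered under some $h\in C^{p+4}$. Then all training paths from $x_*$ inside some open set $O$ end in one affine hyperplane $\Pi$.

*An invariant submanifold.* For each finite sequence $i_1,\dots,i_N$, consider the map sending $(t_1,\dots,t_N)$ to the point reached from $x_*$ by following $X_{i_1},\dots,X_{i_N}$ for these signed times. It is $C^{p+2}$ on the open set where the path stays in $O$, and its values lie in $\Pi$.

Let $k\le d-1$ be the largest rank of the differential of any such map. Near a point of rank $k$, restrict the map to $k$ suitable variables. This gives a $k$-dimensional $C^{p+2}$ submanifold $\Sigma\subset\Pi$. Every $X_i$ is tangent to $\Sigma$, since otherwise appending an arc of $X_i$ would increase the rank.

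If $k=0$, the three designs have a common zero, which happens only for a null set of triples. Assume $k\ge1$, and put $l=d-k\ge1$.

*Equations on the submanifold.* Choose orthonormal affine coordinates in $\mathbb R^k\times\mathbb R^l$ in which, locally,
$$
\Sigma=\{(z,\phi(z))\},\qquad \phi(0)=0,\qquad D\phi(0)=0,\qquad \phi_l\equiv0 .
$$
The last condition expresses $\Sigma\subset\Pi$. Write
$$P(z)=h(z,\phi(z)),\qquad \nabla h(z,\phi(z))=(y(z),q(z)).$$
The chain rule gives $y=\nabla P-D\phi^\top q$. The matrix $Dy(0)$ is a principal block of $\nabla^2h$, so it is invertible.

On $\Sigma$ we have $X_i=(\xi_i,D\phi\,\xi_i)$ for some $\xi_i$. Hence $v_i=\nabla^2h\,X_i=(Dy\,\xi_i,Dq\,\xi_i)$. Writing $v_i=(v_i',v_i'')$, we obtain
$$
v_i''(z,\phi(z))=Dq(z)\,Dy(z)^{-1}v_i'(z,\phi(z)),\qquad i=1,2,3. \tag{9}
$$
These are $3l$ equations involving only $2l$ free scalar functions: $P$, the $l$ components of $q$, and $l-1$ components of $\phi$.

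*Counting.* Expand (9) to order $p$ at $z=0$. This determines the $3l\binom{p+k}{k}$ coefficients of the polynomials $v_i''(z,0)$. They are smooth functions of the other coefficients of the designs and of the $(p+2)$-jets of the $2l$ free functions. Those jets have at most $2l\binom{p+k+2}{k}$ parameters, and the coordinate frame has $d(d+1)/2$.

We have $\binom{p+k+2}{k}\le(7/6)^2\binom{p+k}{k}$ and $\binom{p+k}{k}>pk$. Since $lk\ge d-1$ and $d\ge2$,
$$
3l\binom{p+k}{k}-2l\binom{p+k+2}{k}>\frac5{18}\,lpk\ge\frac53\,d(d-1)>\frac{d(d+1)}2 .
$$
For each $k$, the triple therefore lies in a smooth image of a manifold of dimension less than $\dim\mathcal P_p^3$. These finitely many null sets do not depend on $h$. ∎

### A.6 Proof of Theorem 4.5(a)

Under either hypothesis on $\mathcal H$, Theorem 4.2 holds uniformly over $\mathcal H$ for the pairs $(\mathcal X_1,\mathcal X_2)$ and $(\mathcal X_2,\mathcal X_3)$. In the first case this follows from compactness. In particular, $\|R\|\lesssim1$.

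**Lemma A.1.** *Uniformly over $\tilde h\in\mathcal H$ and small $r$, the operator $S_rR$, with values in $L^2(\mathcal X_0)^d$, has squared Hilbert–Schmidt norm $\lesssim V_m(r)$.*

*Proof.* For $t\in\mathbb R^m$, let $\Phi_t$ be the time-one map of $\sum_it_iX_i^{\tilde h}$. Fix an open convex $D$ with $\mathcal X_0\Subset D\Subset\mathcal X_1$. Take $\tau$ small enough that, for $|t|\le3\tau$, the map $\Phi_t:D\to\mathcal X_1$ is $2$-bi-Lipschitz.

*A sublevel bound.* We claim that, after decreasing $\tau$, for all $|t|\le\tau$ and $0<\rho\le2\tau$,
$$
\big|\{(\theta,x)\in\mathbb S^{m-1}\times\mathcal X_0:|\Phi_{t+\rho\theta}(x)-\Phi_t(x)|\le4r\}\big|
\lesssim\min\{1,(r/\rho)^d\}. \tag{10}
$$
Here $\mathbb S^0$ carries counting measure.

The derivatives of $\Phi$ of order at most two are jointly continuous in $(t,x,\tilde h)$. Thus, as $\tau\to0$, the maps $W(\theta,x)=(\Phi_{t+\rho\theta}(x)-\Phi_t(x))/\rho$ converge in $C^1$ to
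$$
W_0(\theta,x)=C_{\tilde h}(x)\sum_i\theta_iv_i(x),
$$
uniformly in $t$, $\rho$ and $\tilde h$. Zero is a regular value of $W_0$ by Assumption 4.2.

Cover the zeros of $W_0$ in $\mathbb S^{m-1}\times\overline{\mathcal X_0}$ by finitely many coordinate boxes. In each box, arrange that the Jacobian in some $d$ coordinates is close to a fixed invertible matrix. Every $W$ that is $C^1$-close to $W_0$ is bi-Lipschitz in those coordinates, and is bounded away from zero outside the boxes. Fubini's theorem gives $|\{|W|\le\epsilon\}|\lesssim\epsilon^d$. Compactness of $\mathcal H$ makes the constants uniform, proving (10).

*A pointwise bound.* Let $g=\mathcal L_{\tilde h}f$ and $u=Rg$. For $x\in D$,
$$
u(x)=u(\Phi_tx)-\int_0^1\sum_it_ig_i(\Phi_{\sigma t}x)\,d\sigma .
$$
Put $G=|u|+|g|$, so that $\|G\|_{\mathcal X_1}\lesssim\|g\|_{\mathcal X_2}$. Averaging over $|t|\le\tau$ in polar coordinates gives
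$$
|u(x)|\lesssim\int_{|t|\le\tau}|t|^{1-m}G(\Phi_tx)\,dt .
$$
Convolving and changing variables, we find for $x\in\mathcal X_0$ that
$$
|S_ru(x)|\lesssim\int_{\mathcal X_1}N(x,z)G(z)\,dz,\qquad 
N(x,z)=r^{-d}\int_{|t|\le\tau}|t|^{1-m}\mathbf 1\{|z-\Phi_tx|\le2r\}\,dt .
$$
By density and the definition of $R$, the linear map $g\mapsto S_rRg(x)$ has norm $\lesssim\|N(x,\cdot)\|_{L^2}$ on the whole space. Therefore
$$
\|S_rR\|_{\mathrm{HS}}^2\lesssim r^{-d}\iint_{|t|,|t'|\le\tau}|t|^{1-m}|t'|^{1-m}\,\big|\{x\in\mathcal X_0:|\Phi_tx-\Phi_{t'}x|\le4r\}\big|\,dt\,dt' .
$$

*Integration.* By symmetry, restrict to $|t'|\ge|t|$, and write $t'=t+\rho\theta$. Then $|t'|\ge(|t|+\rho)/3$. By (10),
$$
\|S_rR\|_{\mathrm{HS}}^2\lesssim r^{-d}\int_0^{2\tau}\beta_m(\rho)\min\{1,(r/\rho)^d\}\,d\rho,
\qquad 
\beta_m(\rho)=\rho^{m-1}\int_0^\tau(\lambda+\rho)^{1-m}d\lambda .
$$
We have $\beta_1=\tau$, $\beta_2(\rho)=\rho\log(1+\tau/\rho)$, and $\beta_m(\rho)\le\rho$ for $m\ge3$. Since $d\ge3$, the integral is $O(r)$, $O(r^2\log(1/r))$ and $O(r^2)$, respectively. This gives (4). ∎

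We also use the Gagliardo–Nirenberg inequalities [20, Chapter 5]. On a bounded convex domain $D$, if $\|f\|_{H^{s+2}(D)}\lesssim1$, then
$$
\|\nabla^2f\|_D\lesssim[\nabla f]_D^{\,s/(s+1)},\qquad 
\|\nabla^2f\|_{L^\infty(D)}\lesssim[\nabla f]_D^{\,(s-d/2)/(s+1)} . \tag{11}
$$

**The pilot.** The fields $X_i^h$ are bounded in $H^s(\mathcal X)$, because $s>d/2$ and the Hessians are uniformly invertible. So the bias of $\bar X_i$ in $L^2(\mathcal X_3)$ is $O(r_0^s)$.

For centered i.i.d. vectors in a Hilbert space, expanding the fourth power gives $\mathbb E\|n^{-1}\sum_jZ_j\|^4\le4n^{-2}\mathbb E\|Z_1\|^4$. The stochastic error of $\bar X_i$ thus has fourth moment $O(n^{-2}r_0^{-2d})=O(r_0^{4s})$.

Put $\eta^2=\sum_i\|X_i^{\tilde h}-X_i^h\|_{\mathcal X_3}^2$. By the definition of $\tilde h$ and the triangle inequality,
$$
\mathbb E\eta^4\lesssim r_0^{4s}. \tag{12}
$$
Let $f=h-\tilde h$. Theorem 4.2 and (8) give $[\nabla f]_{\mathcal X_2}\lesssim\eta$. Since $\eta$ is bounded and $(s-d/2)/(s+1)\ge1/s$, inequality (11) gives
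$$
\|\nabla^2f\|_{L^\infty(\mathcal X_2)}\lesssim\eta^{1/s}. \tag{13}
$$

**The correction.** Condition on the first half of the data. Given its state, the residual $v_i-\nabla^2\tilde h\,Y$ has bounded second moment. Its mean is
$$
\nabla^2f\,X_i^h=(\mathcal L_{\tilde h}f)_i+\xi_i,\qquad \xi_i=\nabla^2f\,(X_i^h-X_i^{\tilde h}).
$$
By (13), $\|\xi\|_{\mathcal X_2}\lesssim\eta^{1+1/s}$. The conditional mean of $\bar F$ is $S_{r_n}\nabla h+S_{r_n}R\xi$, up to a constant vector. By Lemma A.1, its integrated conditional variance is $\lesssim V_m(r_n)/n$.

The moment conditions on $\psi$ give $\|S_{r_n}\nabla h-\nabla h\|_{\mathcal X_0}\lesssim r_n^{s+1}$. Using $\|S_{r_n}R\|\lesssim1$, (12) and $r_0\le r_n$, we obtain
$$
\mathbb E[\bar F-\nabla h]_{\mathcal X_0}^2\lesssim r_n^{2s+2}+\frac{V_m(r_n)}n+\mathbb E\eta^{2+2/s}\lesssim r_n^{2s+2}.
$$
The final projection at most doubles the error and adds $O(1/n)$. Hence $\mathbb E[\nabla\hat h-\nabla h]_{\mathcal X_0}^2\lesssim r_n^{2s+2}$.

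The trajectory bound now follows from (7). The response bound follows from (11), Jensen's inequality, and the pointwise comparison $|C_{\hat h}-C_h|\asymp|\nabla^2\hat h-\nabla^2h|$. ∎

### A.7 Proof of Theorem 4.5(b)

By density, $\mathcal H$ contains a ball about a smooth regularizer $h_0$. Write $X_i=X_i^{h_0}$. We first construct perturbations that vary slowly in the training directions.

**Lemma A.2.** *Fix a ball $B\subset\mathcal X_0$. For every small $r$, there are finitely many $L^2$-orthonormal functions $e_k\in C_c^{s+2}(B)$ and lengths $\ell_k\in(0,1]$ such that*
$$
\sum_k\ell_k^2\asymp V_m(r),\qquad \|\mathcal L_{h_0}e_k\|_B\lesssim(r\ell_k)^{-1}.
$$
*Every $f$ in their span satisfies*
$$
\|f\|_{H^j}\lesssim r^{-j}\|f\|_B\quad(j\le s+2),\qquad \|\nabla f\|_B\gtrsim r^{-1}\|f\|_B . \tag{14}
$$

*Proof.* In each case, $\zeta$ is a fixed smooth function of unit $L^2$ norm, supported in the open unit cube of the appropriate dimension.

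*Case $m\ge3$: bumps.* Take the functions $r^{-d/2}\zeta(x/r-a)$, with $a\in\mathbb Z^d$, that are supported in $B$. Set $\ell_k=r$. There are $\asymp r^{-d}$ of them and their supports are disjoint, so all claims follow by scaling.

*Case $m=1$: tubes.* Suppose $X_1$ is not identically zero on $B$. Choose smooth coordinates $(y,y')\in\mathbb R\times\mathbb R^{d-1}$ on a fixed box inside $B$ in which $X_1=\partial_y$. Take the functions $\chi(y)\zeta(y'/r-a)$ supported in the box, where $\chi$ is a fixed bump and $a\in\mathbb Z^{d-1}$. Normalize them and set $\ell_k=1$.

There are $\asymp r^{1-d}$ of them with disjoint supports, and (14) follows by scaling. Differentiation along $X_1$ acts only on $\chi$. Therefore
$$
\nabla^2e_k\,X_1=\nabla(X_1\cdot\nabla e_k)-(DX_1)^\top\nabla e_k
$$
has norm $O(1/r)$. If $X_1\equiv0$ on $B$, use the same functions in Cartesian coordinates.

*Case $m=2$: plates at many scales.* Pack $\asymp r^{-d/2}$ disjoint balls of radius $\sqrt r$ into $B$. In each, choose centered orthonormal coordinates $(y,y')\in\mathbb R^2\times\mathbb R^{d-2}$ such that $X_1$ and $X_2$ lie in the $y$-plane at the center. Their $y'$-components are then $O(\sqrt r)$ throughout that ball.

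Let $\varphi$ be the tensor square of a compactly supported $C^{s+3}$ Daubechies wavelet. The functions $\ell^{-1}\varphi(y/\ell-a)$, for dyadic $\ell$ and $a\in\mathbb Z^2$, are orthonormal. Every finite combination $P$ of those with $\ell\ge r$ satisfies Bernstein's inequality $\|P\|_{H^j}\lesssim r^{-j}\|P\|_{L^2}$ for $j\le s+2$ [21, Chapters 2–3].

For a small constant $c>0$, take all functions
$$
\ell^{-1}\varphi(y/\ell-a)\;r^{-(d-2)/2}\zeta(y'/r-a'),\qquad 
\ell\in2^{\mathbb Z}\cap[r,c\sqrt r],\quad (a,a')\in\mathbb Z^2\times\mathbb Z^{d-2},
$$
that are supported in the small ball. Assign to each the length $\ell$.

These functions are orthonormal. Across all the small balls, each scale contributes $\asymp\ell^{-2}r^{2-d}$ functions. There are $\asymp\log(1/r)$ scales, so $\sum_k\ell_k^2\asymp V_2(r)$.

Grouping terms by ball and by $a'$ gives the upper bounds in (14). For the lower bound, $\|\nabla_{y'}f\|=r^{-1}\|\nabla\zeta\|\,\|f\|$ in each ball. Finally,
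$$
\|\nabla^2e_k\,X_i\|\lesssim\|\nabla_y\nabla e_k\|+\sqrt r\,\|\nabla_{y'}\nabla e_k\|\lesssim(r\ell_k)^{-1}+r^{-3/2}\lesssim(r\ell_k)^{-1}.
$$
This proves the lemma. ∎

**Choice of the ball.** Pick $x_*\in\mathcal X_0$ with $w(x_*)\ne0$. Let $\Lambda$ be a constant for which (7) holds for all pairs in $\mathcal H$. Choose $t_*\in(0,T]$ small enough that
$$t_*\Lambda\operatorname{Lip}(w)\le\tfrac12,$$
and that the trajectory $\Psi_t^{h_0,w}(x_*)$ stays in $\mathcal X_0$ until $t_*$ and ends away from $x_*$.

Now choose a small ball $B$ about $x_*$ such that the trajectories from $\overline B$ stay in $\mathcal X_0$ until $t_*$ and end outside $\overline B$. These two properties persist for all regularizers sufficiently close to $h_0$ in $C^2$.

**The hypercube.** Apply Lemma A.2 with $r=r_n$. For a small constant $\epsilon>0$ and signs $\omega_k\in\{-1,1\}$, define
$$
h_\omega=h_0+f_\omega,\qquad f_\omega=\frac{\epsilon r}{\sqrt n}\sum_k\omega_k\ell_ke_k .
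$$
Since $V_m(r)/n\asymp r^{2s+2}$, we have $\|f_\omega\|_B\lesssim\epsilon r^{s+2}$. By (14) and Sobolev embedding,
$$
\|f_\omega\|_{H^{s+2}}\lesssim\epsilon,\qquad \|f_\omega\|_{C^2}\lesssim\|f_\omega\|_{H^{s+1}}\lesssim r .
$$
Thus $h_\omega\in\mathcal H$ for small $\epsilon$, and $\|X_i^{h_\omega}-X_i\|_\infty\lesssim r$.

Suppose $\omega$ and $\omega'$ differ only at $k$. By (8) and Lemma A.2,
$$
\|X_i^{h_\omega}-X_i^{h_{\omega'}}\|_{\mathcal X}
\lesssim\frac{\epsilon r\ell_k}{\sqrt n}\Big(\|\nabla^2e_k\,X_i\|_B+r\|\nabla^2e_k\|_B\Big)
\lesssim\frac{\epsilon}{\sqrt n}.
$$
The Kullback–Leibler divergence between the two data laws is
$$\frac{n}{2|\mathcal X|}\sum_i\|X_i^{h_\omega}-X_i^{h_{\omega'}}\|_{\mathcal X}^2\lesssim\epsilon^2.$$
By Pinsker's inequality, we can fix $\epsilon$ so that their total variation distance is at most $1/2$. Consequently, for uniformly random $\omega$, every estimator $\hat\omega$ satisfies
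$$
\mathbb P(\hat\omega_k\ne\omega_k)\ge\tfrac14\qquad\text{for every }k. \tag{15}
$$

**Separation.** For arbitrary $\omega,\omega'$, put $f=f_{\omega'}-f_\omega$ and $u=\nabla f$. By (14),
$$
\|u\|_B^2\gtrsim\frac1n\sum_{k:\,\omega_k\ne\omega_k'}\ell_k^2 . \tag{16}
$$
Apply (6) to $h_\omega$ and $h_{\omega'}$ at time $t_*$, for $x\in B$. The term $u(x_{t_*})$ vanishes because $x_{t_*}\notin B$. By (7) and the choice of $t_*$, the integral term has $L^2(B)$ norm at most $\|u\|_B/2$. Both trajectories are interior, so the left side equals $\nabla h_{\omega'}(\hat x_{t_*})-\nabla h_{\omega'}(x_{t_*})$. Hence
$$
\|\Psi_{t_*}^{h_{\omega'},w}-\Psi_{t_*}^{h_\omega,w}\|_B\gtrsim\|u\|_B . \tag{17}
$$

Given a predictor $\widehat\Psi$, let $\hat\omega$ index the flow of the hypercube closest to $\widehat\Psi_{t_*}$ in $L^2(B)$ at time $t_*$. The triangle inequality and (15)–(17) show that the average risk is at least a constant times
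$$
\frac1n\sum_k\ell_k^2\asymp\frac{V_m(r_n)}n\asymp r_n^{2s+2}.
$$

For the response, integration by parts and (14) give
$$\|u\|_B^2\lesssim\|f\|_B\|\nabla^2f\|_B\lesssim r\|u\|_B\|\nabla^2f\|_B.$$
Thus $\|C_{h_{\omega'}}-C_{h_\omega}\|_B\gtrsim r^{-1}\|u\|_B$. The same nearest-point argument gives the lower bound $r_n^{2s}$. ∎

### A.8 Proof of Corollary 4.6

The class $\mathcal H$ is closed in $C^4$ by weak compactness of Sobolev balls, so Assumption 4.3 holds. Since $s\ge7K$, we have $s+2-d/2>6d+4$, and hence $\mathcal H\subset C^{6d+4}$.

By Theorem 4.4(a) and (d), almost every triple satisfies Assumption 4.2, and satisfies Assumption 4.1 for every $h\in\mathcal H$. Theorem 4.5 gives the stated rate. The last two assertions follow from Theorem 4.5(b), which holds for all smooth designs. ∎

## Appendix B. Limitations

The results concern exactly Hessian dynamics, interior states and finite horizons. The data are noisy velocities at independent uniform states. We do not determine rates for a fixed sampling interval or for a single long trajectory. The number of designs is independent of $K$, but the constants and nonparametric exponents are not. For one or two designs, the upper bounds require trajectory coverage, which we prove generic for each smooth regularizer but not for all regularizers simultaneously. The degree and smoothness thresholds have not been optimized, and the estimator is not claimed to be computationally efficient.
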